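# A BLASCHKE CONDITION FOR THE JUNCTION TIMES OF AN OPTIMAL CONTROL PROBLEM GOVERNED BY THE HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often the optimal control of the tracking problem of Wang and Yu can enter and leave the constraint $\|u(t)\|\le M$. We assume Slater's condition and a target that is independent of time or, more generally, holomorphic with an integrability bound in the disc with diameter $(0,T)$. The switching function need not be $C^3$, yet it obeys Jensen's inequality: unless it vanishes identically, its zeros $s_j\in(0,T)$ have finite orders $m_j$, and $\sum m_js_j(T-s_j)<\infty$. When the control acts on the whole domain, every such sequence occurs for suitable data, and on short horizons infinitely many junctions can occur even for a time-independent target. For time-independent targets and optimal controls that are not always saturated, the corresponding sums for the semi-discrete and fully discrete schemes of Wang and Yu are, under their hypotheses, bounded independently of the mesh size and the time step.

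**Key Words.** Heat equation, control constraint, junction time, Jensen's inequality, finite element approximation.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ $(d\le3)$ be a smooth bounded domain, and let $\chi$ be the characteristic function of a nonempty open set $\omega\subset\Omega$. Write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $A=-\Delta$ for the Dirichlet Laplacian, with eigenvalues $\lambda_n$ and orthonormal eigenfunctions $e_n$. Given $T,M,R>0$, $y_0\in H_0^1(\Omega)$ and $y_d\in L^2(0,T;L^2(\Omega))$, consider

$$(P)\qquad \min\ \frac12\int_0^T\big(\|y-y_d\|^2+\|u\|^2\big)\,dt$$

subject to

$$y'+Ay=\chi u,\qquad y(0)=y_0,\qquad \|u(t)\|\le M\ \text{ a.e.},\qquad \|y(T)\|\le R .$$

Slater's condition reads:

**(S)** *Some control with $\|u(t)\|\le M$ a.e. gives $\|y(T)\|<R$.*

Under (S), Wang and Yu [9] showed that the optimal control $\bar u(t)$ is the projection of $\chi\bar\varphi(t)$ onto the ball of radius $M$, where $\bar\varphi$ is an adjoint state. Thus $\bar u$ is *saturated*, meaning $\|\bar u(t)\|=M$, exactly where the *switching function*

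$$f(t)=\|\chi\bar\varphi(t)\|^2-M^2$$

is nonnegative. We call the zeros of $f$ in $(0,T)$ *contact times*, and those at which $f$ changes sign *junction times*. Our purpose is to find out which sets of times arise in this way, and whether discretization can create many more of them.

Some analyticity of the target is needed (see Remark 4.1). Let $D\subset\mathbb C$ be the open disc with diameter $(0,T)$. We use the following condition.

**(H)** *$y_d$ extends to a holomorphic map from $D$ into $L^2(\Omega;\mathbb C)$, and*
$$[y_d]:=\sup_{0<t<T}\int_{\{\sigma\,:\,t+i\sigma\in D\}}\|y_d(t+i\sigma)\|\,d\sigma<\infty .$$

Every time-independent $y_d\in L^2(\Omega)$ satisfies (H).

There are two difficulties. First, the tracking term feeds each kink of $\bar u$ back into $\bar\varphi$, so $f$ is in general not analytic. Secondly, the optimality system is forward-backward, so a solution cannot be continued arc by arc as for an ordinary differential equation.

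We overcome both by solving the optimality system of the *unconstrained* problem in imaginary time, where it is well posed, starting from each point of the *constrained* trajectory. This gives an extension $F$ of $f$ to $D$ with

$$|\bar\partial F(t+i\sigma)|\le C|\sigma|\,|F(t)|,\qquad \bar\partial=\tfrac12(\partial_t+i\partial_\sigma). \tag{1.1}$$

Inequality (1.1) implies a maximum principle, and it survives division by a Blaschke factor at a real zero.

Our main results are as follows.

1. Under (S) and (H), either $f\equiv0$, or the contact times $s_j$ have finite orders $m_j$ and
$$\sum_j m_j\,s_j(T-s_j)<\infty \tag{1.2}$$
(Theorem 3.1).
2. For $\omega=\Omega$ and $M=R=1$, every family satisfying (1.2) occurs for some data satisfying (S) and (H) (Theorem 4.1).
3. For $\omega=\Omega$, $M=1$, small $T$ and large $R$, infinitely many junction times can occur with a time-independent target (Theorem 4.2).
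4. Under the discretization hypotheses of [9], if $y_d$ is time-independent and $\bar u$ is not always saturated, the discrete analogues of (1.2) hold uniformly in small $h$ and $\tau$ (Theorem 5.1).

In finite dimensions, finiteness of the number of switchings is classical. See Brunovský [1] for linear-quadratic problems with linear control constraints, and Sussmann [5] for piecewise analytic vector fields. For parabolic equations, we mention Tröltzsch and Wachsmuth [6] and the references there, and Qin, Wang and Yu [4]. Christof [2] constructed a boundary control with infinitely many switchings, and a sign-changing series underlies his example as well as our Theorem 4.2. The papers [2, 4, 6] concern terminal observation or minimal time, where the adjoint equation is homogeneous and its solution is analytic before the final time.

Two classical ideas enter our proof. One is to study a function through the $\bar\partial$-derivative of an extension, as in Dyn'kin [3]. The other is the Carleman–Bers–Vekua theory of the zeros of solutions of $|\bar\partial F|\le C|F|$, see [7]. That theory does not apply directly to (1.1), whose two sides are evaluated at different points.

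Section 2 constructs $F$, and Section 3 proves Jensen's inequality. Section 4 contains the two constructions, and Section 5 treats the discrete problems. Section 6 gives an application to null controls.

## 2. Optimality conditions for the problem (P) in complex time

Write $\operatorname{Pr}p=p/\max\{1,\|p\|/M\}$. For an interval $I$, let $W(I)=H^1(I;L^2(\Omega))\cap L^2(I;D(A))$. We quote Theorem 2.1, (2.5)–(2.6) and Proposition 2.1 of [9]. They are written for $M=R=1$, but the radii play no role in their proofs.

**Lemma 2.1.** *Assume (S). Then $(P)$ has a unique optimal control. A control $\bar u$ is optimal if and only if there are $\bar y,\bar\varphi\in W(0,T)$ and $k\ge0$ such that*

$$\bar y'+A\bar y=\chi\bar u,\qquad \bar\varphi'-A\bar\varphi=\bar y-y_d,\qquad \bar u=\operatorname{Pr}(\chi\bar\varphi),$$
$$\bar y(0)=y_0,\qquad\bar\varphi(T)=-k\bar y(T),\qquad \|\bar y(T)\|\le R,\qquad k\,(R-\|\bar y(T)\|)=0 .$$

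The next statement is abstract, so that it also covers the semi-discrete problem.

**Proposition 2.1.** *Let $H,U$ be real Hilbert spaces, let $A\ge0$ be self-adjoint in $H$, and let $B:U\to H$ be linear with $\|B\|\le1$. Let $I$ be an interval of length at most $\ell$, and let $y_d\in L^2(I;H)$ satisfy (H) in the disc $D_I$ with diameter $I$. Suppose that $y,\varphi\in H^1(I;H)\cap L^2(I;D(A))$ solve*

$$y'+Ay=B\operatorname{Pr}(B^*\varphi),\qquad \varphi'-A\varphi=y-y_d, \tag{2.1}$$

*and that $\sup_I\|(y,\varphi)\|+[y_d]\le E$. Then $f=\|B^*\varphi\|^2-M^2$ has a continuous extension $F$ to $D_I$ such that $|F|\le C$ and the distribution $\bar\partial F$ is a function satisfying (1.1) a.e. The constant $C$ depends only on $E$, $M$ and $\ell$.*

*Proof.* Put $Z=(y,\varphi)$ and $p=B^*\varphi$. Then (2.1) reads $Z'=\mathcal HZ+d+g$, where

$$\mathcal H=\begin{pmatrix}-A&BB^*\\ 1&A\end{pmatrix},\qquad d=(0,-y_d),\qquad g=\big(B(\operatorname{Pr}p-p),\,0\big).$$

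We have

$$\|g(t)\|\le(\|p(t)\|-M)^+\le |f(t)|/M. \tag{2.2}$$

Complexify the spaces. The operator $\mathcal H_0=\operatorname{diag}(-A,A)$ is self-adjoint, and $\|\mathcal H-\mathcal H_0\|\le1$. Hence $i\mathcal H$ generates a strongly continuous group with

$$\|e^{i\sigma\mathcal H}\|\le e^{|\sigma|},\qquad \|e^{i\sigma\mathcal H}-e^{i\sigma\mathcal H_0}\|\le|\sigma|e^{|\sigma|}. \tag{2.3}$$

On $D_I$ define

$$\widetilde Z(t+i\sigma)=e^{i\sigma\mathcal H}Z(t)+i\int_0^\sigma e^{is\mathcal H}d(t+i\sigma-is)\,ds .$$

This function is continuous and bounded by $e^\ell E$. Its first term is of class $H^1$, and $\partial_t+i\partial_\sigma$ maps it to $e^{i\sigma\mathcal H}(Z'-\mathcal HZ)(t)$. Its second term is of class $C^1$. Since $d$ is holomorphic, $\partial_t+i\partial_\sigma$ maps that term to $-e^{i\sigma\mathcal H}d(t)$. Therefore

$$2\bar\partial\widetilde Z(t+i\sigma)=e^{i\sigma\mathcal H}g(t).$$

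The second component of $e^{i\sigma\mathcal H_0}g(t)$ is zero. By (2.2) and (2.3), the function $P=B^*\widetilde Z_2$ thus satisfies $2\|\bar\partial P\|\le|\sigma|e^{\ell}|f(t)|/M$.

Let $\langle\cdot,\cdot\rangle$ be the complex *bilinear* extension of the inner product, and set $F=\langle P,P\rangle-M^2$. Then $F=f$ on $I$ and $\bar\partial F=2\langle P,\bar\partial P\rangle$, which gives (1.1). $\square$

## 3. Jensen's inequality for the switching function

We work in the unit disc $\mathbb D$, with $\zeta=x+i\sigma$. If $q$ is bounded and has bounded support, its Cauchy transform

$$\mathcal Cq(\zeta)=\frac1\pi\iint\frac{q(s+i\sigma)}{\zeta-s-i\sigma}\,ds\,d\sigma$$

is Hölder continuous with every exponent less than one, and $\bar\partial\,\mathcal Cq=q$ (see [7, Chapter I]).

We say that a bounded function $F$ on $\mathbb D$ belongs to $\mathcal J(L)$ if it has one of the following two properties. The second is needed for the fully discrete problem.

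**(a)** $F$ is continuous, and $\bar\partial F$ is a function with $|\bar\partial F(x+i\sigma)|\le L|\sigma||F(x)|$ a.e.

**(b)** There are finitely many points $x_l\in(-1,1)$ and weights $\nu_l>0$ with $\sum\nu_l\le2$, such that $F$ is holomorphic off the chords $\operatorname{Re}\zeta=x_l$ and extends continuously to each chord from either side. The two limits agree at $x_l$, and their difference at $x_l+i\sigma$ has modulus at most $L\nu_l|\sigma||F(x_l)|$.

**Lemma 3.1.** *If $F\in\mathcal J(L)$, then*

$$\sup_{-1<x<1}|F(x)|\le C_L\limsup_{|\zeta|\to1}|F(\zeta)|,\qquad C_L=2e^{25L^2}.$$

*Proof.* Put $\kappa=25L^2$, $V=e^{\kappa\zeta^2}F$ and $V_*=\sup_{(-1,1)}|V|<\infty$. For real $x$ with $|x|<r<1$, let

$$K(\zeta)=\frac{r^2-x^2}{(\zeta-x)(r^2-x\zeta)} .$$

In $|\zeta|\le r$ this function has the single pole $x$, with residue one, and $|K|\le2/|\zeta-x|\le2/|\operatorname{Im}\zeta|$. On $|\zeta|=r$, the measure $K\,d\zeta/(2\pi i)$ is the Poisson probability measure.

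In case (a), the Cauchy–Pompeiu formula, valid here by mollification, gives

$$V(x)=\frac1{2\pi i}\int_{|\zeta|=r}VK\,d\zeta-\frac1\pi\iint_{|\zeta|<r}K\,\bar\partial V .$$

Since $|\bar\partial V(s+i\sigma)|\le L|\sigma|e^{-\kappa\sigma^2}V_*$, the last term has modulus at most $4LV_*/\sqrt{\pi\kappa}\le V_*/2$.

In case (b), take $x\ne x_l$ and apply the residue theorem between consecutive chords. The area integral is replaced by the integrals of $K/(2\pi)$ against the jumps of $V$. Their sum has modulus at most $LV_*\sum\nu_l/\sqrt{\pi\kappa}\le V_*/2$.

Letting $r\to1$, we get $V_*\le e^\kappa\limsup_{|\zeta|\to1}|F|+V_*/2$ in both cases. Finally, $|F|\le|V|$ on the real axis. $\square$

For $z\in(-1,1)$ let $b_z(\zeta)=(\zeta-z)/(1-z\zeta)$. Then

$$1-|b_z(\zeta)|^2=\frac{(1-z^2)(1-|\zeta|^2)}{|1-z\zeta|^2}. \tag{3.1}$$

The right side decreases with $|\sigma|$, so

$$|b_z(x+i\sigma)|\ge|b_z(x)| . \tag{3.2}$$

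**Lemma 3.2.** *If $F\in\mathcal J(L)$ and $F(z)=0$ for some $z\in(-1,1)$, then $G=F/b_z$ extends to an element of $\mathcal J(L)$.*

*Proof.* In case (a), the function $q=\bar\partial F/b_z$ is bounded, because $|b_z|\ge|\sigma|/2$. The difference $G-\mathcal Cq$ is holomorphic in $\mathbb D\setminus\{z\}$ and is $o(|\zeta-z|^{-1})$ at $z$. Its singularity is therefore removable. So $G$ is bounded and continuous, and $\bar\partial G=q$ in $\mathbb D$. By (3.2), $|q(x+i\sigma)|\le L|\sigma||G(x)|$.

In case (b), $F$ is holomorphic near $z$. Indeed, if $z=x_l$, the jump on that chord vanishes and Morera's theorem applies. The required bounds on the jumps of $G$ follow from (3.2). $\square$

We say that a real zero $z$ of $F$ has *order* $m$ if $F(x)/(x-z)^m$ has a finite nonzero limit as $x\to z$ along the real axis.

**Proposition 3.1.** *Let $F\in\mathcal J(L)$ with $|F|\le L$, and let $F(x_*)\ne0$ for some $x_*\in(-1,1)$. Then every zero $z\in(-1,1)$ has an integer order $m(z)\ge1$, and*

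$$\sum_z m(z)(1-z^2)\le\frac8{1-x_*^2}\log\frac{LC_L}{|F(x_*)|}.$$

*Proof.* Let $m(z)$ be the least integer $n\ge1$ for which $F(x)$ is not $o(|x-z|^n)$ along the real axis, with $m(z)=\infty$ if there is none. Take finitely many distinct zeros $z_j$ and positive integers $n_j\le m(z_j)$.

By Lemma 3.2 we can divide $n_j$ times by each $b_{z_j}$. Indeed, after fewer than $n_j$ such divisions the quotient is continuous at $z_j$ and tends to zero there along the real axis. Thus $F/\prod b_{z_j}^{n_j}\in\mathcal J(L)$. Since $|b_z|=1$ on $\partial\mathbb D$, Lemma 3.1 gives

$$|F(x_*)|\le LC_L\prod_j|b_{z_j}(x_*)|^{n_j}.$$

By (3.1),

$$-\log|b_z(x_*)|\ge\tfrac12\big(1-|b_z(x_*)|^2\big)\ge\tfrac18(1-z^2)(1-x_*^2).$$

This proves the inequality and shows that each $m(z)$ is finite. The quotient $F/b_z^{m(z)}$ is continuous at $z$ and does not tend to zero there, so $m(z)$ is the order of $z$. $\square$

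**Theorem 3.1.** *Assume (S) and (H). Then either $f\equiv0$, or the contact times $s_j$ are isolated in $(0,T)$, have integer orders $m_j\ge1$, and satisfy*

$$\sum_jm_j\,s_j(T-s_j)\le\frac{T^4}{2t(T-t)}\,\log\frac{C}{|f(t)|} \tag{3.3}$$

*for every $t\in(0,T)$ with $f(t)\ne0$. The constant $C$ depends only on $M$, $T$ and an upper bound for $\sup\|(\bar y,\bar\varphi)\|+[y_d]$.*

*Proof.* By Lemma 2.1, Proposition 2.1 applies with $B=\chi$. After the substitution $x=2t/T-1$, the extension satisfies the hypotheses of Proposition 3.1. Since $1-x^2=4t(T-t)/T^2$, we obtain (3.3). Finiteness of the sum excludes accumulation in $(0,T)$. $\square$

**Corollary 3.1.** *Assume (S), and let $y_d:(0,T)\to L^2(\Omega)$ be real analytic. In each compact subinterval of $(0,T)$, the set where $\bar u$ is saturated is a finite union of intervals and points. If $f(0)f(T)\neq0$, the same holds in $[0,T]$.*

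*Proof.* Propositions 2.1 and 3.1 apply on a small interval centred at any $t\in(0,T)$. Hence $f$ vanishes near every interior accumulation point of its zeros. The set of these points is then open and closed in $(0,T)$, so either it is empty or $f\equiv0$. The last assertion follows from the continuity of $f$ on $[0,T]$. $\square$

## 4. Problems with infinitely many junction times

In this section $\omega=\Omega$, $M=1$ and $\gamma=(1+\lambda_1^2)^{1/2}$. We first show that (1.2) cannot be improved.

**Theorem 4.1.** *Let $R=1$. Let distinct points $s_j\in(0,T)$ and positive integers $m_j$ satisfy (1.2). Then there are $y_0\in H_0^1(\Omega)$ and $y_d$, satisfying (S) and (H), for which $(P)$ has a switching function whose zeros in $(0,T)$ are exactly the $s_j$, with orders $m_j$. If all $m_j=1$, every $s_j$ is a junction time.*

*Proof.* **Step 1: a function with the given zeros.** On $D$ let

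$$b(\zeta)=\pm e^{-T^2\zeta^2}\zeta^2(T-\zeta)^2\,\mathcal B(2\zeta/T-1).$$

Here $\mathcal B$ is the Blaschke product, real on $(-1,1)$, with zeros $2s_j/T-1$ of orders $m_j$. We choose the sign so that $b<0$ somewhere on $(0,T)$.

Since $|b_z'(\xi)|\le16(1-z^2)|1-\xi^2|^{-2}$ in $\mathbb D$, condition (1.2) shows that $b$ is Lipschitz on $D$. By (3.2),

$$|b(t)|\le e^{-T^2\sigma^2}|b(t+i\sigma)|.$$

For real $v\in C[0,T]$, define on $D$

$$q_v(t+i\sigma)=-\frac{i\sin\gamma\sigma}{2\gamma}\cdot\frac{b(t)^+\,v(t)}{b(t+i\sigma)} .$$

Then $|q_v|\le\frac12|\sigma|e^{-T^2\sigma^2}\|v\|_\infty$ and $q_v(\bar\zeta)=\overline{q_v(\zeta)}$. Hence $\mathcal Cq_v$ is real on $[0,T]$ and bounded there by $\|v\|_\infty/(2\sqrt\pi)\le\|v\|_\infty/3$. The linear equation $v=1+\mathcal Cq_v$ on $[0,T]$ therefore has a continuous solution with $|v-1|\le1/2$.

The function $g=bv$ has the prescribed zeros and orders, and $g(T)=0$. Its extension $\Psi=b\,(1+\mathcal Cq_v)$ satisfies

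$$2\bar\partial\Psi=-i\gamma^{-1}\sin(\gamma\sigma)\,g^+(t).$$

**Step 2: an equation for $g$.** Let $r\in C^2[0,T]$ be a real solution of $-r''+\gamma^2r=g^+$, and put

$$\tilde r(t+i\sigma)=r(t)\cos\gamma\sigma+i\gamma^{-1}r'(t)\sin\gamma\sigma .$$

Differentiation gives $\bar\partial\tilde r=\bar\partial\Psi$. So $a=\Psi-\tilde r$ is holomorphic in $D$, and $g=r+a$ on $(0,T)$.

The function $a$ is Hölder continuous with exponent $3/4$ on $D$. By Cauchy's estimate, $|a'|\le C\operatorname{dist}(\cdot,\partial D)^{-1/4}$. Thus $a'\in L^2(0,T)$ and $[a']<\infty$. In particular $g\in H^1(0,T)$.

**Step 3: the data.** Let $\beta=1+\varepsilon g$, with $\varepsilon>0$ so small that $\beta>0$. Define $\eta$ and $\vartheta$ by

$$\eta'+\lambda_1\eta=\min\{\beta,1\},\qquad\eta(T)=-1,\qquad\vartheta=\eta-\beta'+\lambda_1\beta . \tag{4.1}$$

Since $\min\{\beta,1\}=\beta-\varepsilon g^+$, we have $\vartheta'+\lambda_1\vartheta=\gamma^2+\varepsilon(\gamma^2a-a'')$. Hence $w=\vartheta+\varepsilon a'-\varepsilon\lambda_1a$ solves $w'+\lambda_1w=\gamma^2+\varepsilon a$, and so extends to a bounded holomorphic function on $D$. It follows that $y_d=\vartheta e_1$ is square integrable and satisfies (H).

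Take $y_0=\eta(0)e_1$. The functions $\bar y=\eta e_1$, $\bar\varphi=\beta e_1$ and $\bar u=\min\{\beta,1\}e_1$ satisfy the system of Lemma 2.1 with $k=1$. Because $\beta<1$ somewhere, the control $(1-\theta)\bar u+\theta e_1$ has final state $(-1+c\theta)e_1$ with $c>0$. Taking $\theta>0$ small gives (S). Thus $\bar u$ is optimal, and $f=\varepsilon g(2+\varepsilon g)$ has the required zeros. $\square$

**Remark 4.1.** At a zero of order one, $r''$ has a kink, so this $f$ is not $C^3$. Formula (4.1) can also be used with any smooth $\beta\not\equiv1$ such that $0\le\beta\le1$ and $\beta(T)=1$. Hence, for targets that are only $C^\infty$ in time, every relatively closed proper subset of $(0,T)$ is a set of contact times.

The next example shows that infinitely many junctions do not require an oscillating target.

**Theorem 4.2.** *Let $\gamma T\le1$. There are $y_0\in H_0^1(\Omega)$ and a time-independent $y_d\in L^2(\Omega)$ such that, for all large $R$, (S) holds and the junction times accumulate at $t=0$.*

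*Proof.* Let $\mathcal X=\{\rho\in C[0,T]:0\le\rho\le1,\ \rho(0)=1\}$. Choose eigenvalues $\Lambda_j=\lambda_{n_j}$ with $n_j\ge3$, $\Lambda_{j+1}\ge\Lambda_j^2$ and $\Lambda_1$ large. For $\rho\in\mathcal X$ we construct

$$\varphi=c_1e_1+c_2e_2+\sum_j\psi_je_{n_j}.$$

Each coefficient $c$, with its eigenvalue $\lambda$, will solve

$$c''=(\lambda^2+\rho)c-g_c,\qquad c(T)=0, \tag{4.2}$$

for some constant $g_c$.

**Step 1: the high modes.** Put $\alpha_j=\Lambda_j^{-9/8}$ and $\beta_j=(-1)^j\Lambda_j^{-13/8}$. Let $\psi_j$ solve (4.2) with constant $\Lambda_j^2\alpha_j$ and $\psi_j(0)=\alpha_j+\beta_j$. The maximum principle gives $|\psi_j|\le2\alpha_j$. The equation and interpolation then give $|\psi_j'|\le C\Lambda_j\alpha_j$.

Write $\psi_j=\alpha_j+\beta_je^{-\Lambda_jt}+r_j$. Then $r_j''=\Lambda_j^2r_j+\rho\psi_j$, $r_j(0)=0$ and $|r_j(T)|\le2\alpha_j$. By comparison,

$$|r_j(t)|\le2\alpha_j\big(\Lambda_j^{-2}+e^{-\Lambda_j(T-t)}\big).$$

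Hence $|r_j^{(n)}|\le C\alpha_j\Lambda_j^{n-2}$ on $[0,T/2]$ for $n=0,1,2$, uniformly in $\rho$. If $\rho$ is Lipschitz, this also holds for $n=3$, with $C$ depending on its Lipschitz constant.

Let $\Theta=\sum\psi_j^2$. Expanding the squares, we find that $\|\Theta\|_{C^2[0,T/2]}\le C\Lambda_1^{-1/4}$ uniformly in $\rho$. For Lipschitz $\rho$ we also find

$$\Theta-2\sum_j(-1)^j\Lambda_j^{-11/4}e^{-\Lambda_jt}\in W^{3,\infty}(0,T/2). \tag{4.3}$$

**Step 2: the low modes.** The solutions of the differential equation in (4.2) are

$$c=c(0)w_0+c'(0)w_1-g_cw_2 .$$

Here $w_0,w_1$ are the fundamental solutions of $w''=(\lambda^2+\rho)w$, and $w_2$ solves $w''=(\lambda^2+\rho)w+1$ with zero Cauchy data. Since $w_2(T)\ge T^2/2$, any values $c(0),c'(0)$ determine a unique $g_c$ with $c(T)=0$.

For $\lambda=\lambda_1$ we have $w_0(T)\ge1$ and $w_2(T)\le(\cosh1-1)/\gamma^2$. Thus $w_0(T)/w_2(T)\ge\frac32\gamma^2$. Choose

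$$c_1(0)=(1-\Theta(0))^{1/2},\qquad c_1'(0)=-\frac{\Theta'(0)}{2c_1(0)} .$$

Then $c_1''(0)\le-\frac12\gamma^2c_1(0)+C|c_1'(0)|$. Fix $\Lambda_1$ so large that $Q:=(c_1^2+\Theta)''(0)\le-\gamma^2/2$ for all $\rho\in\mathcal X$. Choose $c_2(0)=0$ and $c_2'(0)=(-Q/2)^{1/2}$. Then $f=\|\varphi\|^2-1$ satisfies

$$f(0)=f'(0)=f''(0)=0. \tag{4.4}$$

**Step 3: the data.** The map $\rho\mapsto1/\max\{1,\|\varphi\|\}$ sends $\mathcal X$ continuously into itself. Its range is equi-Lipschitz, because $\sum\Lambda_j^2\alpha_j^2<\infty$. Schauder's theorem gives a Lipschitz fixed point $\rho$, and for it $\rho\varphi=\operatorname{Pr}\varphi$.

Let $y_d$ have the coefficients $g_c/\lambda$, which are square summable. Put $y=y_d+\varphi'-A\varphi$. By (4.2), $y'+Ay=\operatorname{Pr}\varphi$. The high coefficients of $y_0:=y(0)$ are $-2\Lambda_j\beta_j+r_j'(0)=O(\Lambda_j^{-5/8})$, so $y_0\in H_0^1(\Omega)$. Thus $y,\varphi\in W(0,T)$ and $\varphi(T)=0$. For $R>\|y(T)\|$, condition (S) holds, and Lemma 2.1 with $k=0$ shows that $\operatorname{Pr}\varphi$ is optimal.

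**Step 4: oscillation.** Let $\mathcal R(x)=e^{-x}-1+x-x^2/2$. By (4.3) and (4.4),

$$f(t)=2\sum_j(-1)^j\Lambda_j^{-11/4}\mathcal R(\Lambda_jt)+O(t^3).$$

Since $|\mathcal R(x)|\le\min\{x^3,x^2\}$ for $x\ge0$, and $\Lambda_{j+1}\ge\Lambda_j^2$, we get

$$f(1/\Lambda_j)=2(-1)^j\Lambda_j^{-11/4}\big(\mathcal R(1)+o(1)\big).$$

As $\mathcal R(1)\ne0$, these values eventually alternate in sign. The zeros of $f$ in $(0,T)$ are isolated by Theorem 3.1, so $(1/\Lambda_{j+1},1/\Lambda_j)$ contains a junction time for all large $j$. $\square$

## 5. Junction times of the problems $(P_h)$ and $(P_{h\tau})$

We adopt the hypotheses of [9, Theorem 6.2]. Thus $M=R=1$, (S) holds, $y_0\in H^2(\Omega)\cap H^1_0(\Omega)$, and $\Omega$ is convex. The triangulations satisfy (i)–(iii) of [9]: they are shape regular and quasi-uniform, their boundary vertices lie on $\partial\Omega$, and $\omega$ is a union of elements. In addition, *$y_d$ is independent of time*. Constants in this section do not depend on $h$ or $\tau$.

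Let $V^h\subset H_0^1(\Omega)$ and $U^h$ be the piecewise linear and piecewise constant spaces, and let $P_h$ be the $L^2$-projection onto $V^h$. The discrete Laplacian $A_h$ satisfies $\lambda_1\le A_h\le Ch^{-2}$. Put $B_h=P_h\chi:U^h\to V^h$ and $d_h=P_hy_d$. We use the following results of [9], valid for small $h$ and $\tau$.

- The semi-discrete problem $(P_h)$ has the optimal control $\bar u_h=\operatorname{Pr}(B_h^*\bar\varphi_h)$. The pair $(\bar y_h,\bar\varphi_h)$ solves (2.1) with $A_h,B_h,d_h$ and is bounded in $C([0,T];L^2(\Omega))$. Moreover $\bar u_h\to\bar u$ in $L^2(0,T;L^2(\Omega))$. See Lemma 3.1, Theorems 3.1 and 4.1, Proposition 3.1 and (4.8) there.

- Let $\tau=T/N$, $t_n=n\tau$ and $S=1+\tau A_h$. The solution of the fully discrete problem $(P_{h\tau})$ satisfies, for $1\le n\le N$,
$$SY^n-Y^{n-1}=\tau B_hU^n,\qquad\Phi^n-S\Phi^{n-1}=\tau(Y^n-d_h),\qquad U^n=\operatorname{Pr}(B_h^*\Phi^{n-1}). \tag{5.1}$$
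The vectors $\Phi^0,\dots,\Phi^N$ are bounded in $H_0^1(\Omega)$. The step function with values $U^n$ tends to $\bar u$ in $L^2(0,T;L^2(\Omega))$. See Theorems 5.1 and 6.2, Lemma 6.1 and (6.7) there.

Call $n\in\{1,\dots,N-1\}$ a *switch* if exactly one of $\|U^n\|$ and $\|U^{n+1}\|$ equals one.

**Theorem 5.1.** *Under these hypotheses, suppose that $\|\bar u(t)\|<1$ for some $t$. Then, for all small $h$ and $\tau$:*

*(i) the zeros $s\in[0,T]$ of $f_h=\|B_h^*\bar\varphi_h\|^2-1$ satisfy $\sum_s(s+h^2)(T-s+h^2)\le C$;*

*(ii) the switches satisfy $\sum_nt_n(T-t_n)\le C$.*

*In particular, each discrete control passes between saturated and unsaturated arcs at most $C/\delta$ times in $[\delta,T-\delta]$. No relation between $h$ and $\tau$ is required.*

*Proof.* Since $\bar u$ is continuous, $\|\bar u\|\le1-2\eta$ on some nondegenerate compact interval $J\subset(0,T)$, with $\eta>0$. Put $p^n=B_h^*\Phi^n$ and $f^n=\|p^n\|^2-1$. By convergence of the controls, there are $t_*\in J$ and a node $t_{n_*}$ within distance $\tau$ of $J$ such that

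$$f_h(t_*)\le-\eta,\qquad f^{n_*}\le-\eta . \tag{5.2}$$

(i) The semi-discrete system is an ordinary differential equation with Lipschitz constant at most $Ch^{-2}$. By Gronwall's lemma, its solution extends to $I=(-h^2,T+h^2)$ with a uniform bound. Apply Propositions 2.1 and 3.1 on $I$, with base point $t_*$.

(ii) We interpolate the numbers $f^n$ by a function with property (b).

Write $\delta^2X^n=\tau^{-2}(X^{n+1}-2X^n+X^{n-1})$. Eliminating $Y$ from (5.1) and using $S^2+1=2S+\tau^2A_h^2$, we obtain

$$S\delta^2\Phi^n=A_h^2\Phi^n+B_h\operatorname{Pr}p^n-A_hd_h,\qquad1\le n\le N-1 .$$

Let $\Phi_*=(A_h^2+B_hB_h^*)^{-1}A_hd_h$. Testing its equation with $\Phi_*$ gives $\|A_h\Phi_*\|\le\|y_d\|$. Hence the vectors $X^n=S^{1/2}(\Phi^n-\Phi_*)$ are bounded in $L^2(\Omega)$. They solve

$$-\delta^2X^n+GX^n=q^n, \tag{5.3}$$

where

$$G=S^{-1/2}(A_h^2+B_hB_h^*)S^{-1/2},\qquad q^n=S^{-1/2}B_h(p^n-\operatorname{Pr}p^n).$$

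As in (2.2), $\|q^n\|\le|f^n|\le C$. The operator $G$ is self-adjoint, and $G\ge\lambda_1^2/(1+T\lambda_1)$. Define

$$\Gamma=\frac2\tau\operatorname{arsinh}\frac{\tau G^{1/2}}2,\qquad K=\tau(2\sinh\tau\Gamma)^{-1}.$$

Then $2\cosh\tau\Gamma=2+\tau^2G$, $\Gamma\ge c>0$ and $\|\Gamma K\|\le1/2$.

For $0\le\operatorname{Re}\zeta\le T$, put $\epsilon_l=\operatorname{sgn}(\operatorname{Re}\zeta-t_l)$ and

$$X(\zeta)=e^{-\zeta\Gamma}\xi_0+e^{-(T-\zeta)\Gamma}\xi_1+\tau\sum_{l=1}^{N-1}Ke^{-\epsilon_l(\zeta-t_l)\Gamma}q^l .$$

Choose $\xi_0,\xi_1\in V^h$ so that $X(0)=X^0$ and $X(T)=X^N$. These vectors exist and are bounded, since $\|e^{-T\Gamma}\|\le e^{-cT}<1$. All the exponentials are contractions, so $\|X(\zeta)\|\le C$.

The operator $-\delta^2+G$ maps the sequence $n\mapsto\tau Ke^{-|t_n-t_l|\Gamma}q^l$ to the sequence equal to $q^l$ at $n=l$ and to zero elsewhere. The discrete Dirichlet problem for (5.3) has a unique solution, so $X(t_n)=X^n$ for all $n$.

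The function $X$ is holomorphic off the lines $\operatorname{Re}\zeta=t_l$. Its jump at $t_l+i\sigma$ is $-2i\tau K\sin(\sigma\Gamma)q^l$, which has norm at most $\tau|\sigma||f^l|$.

Now set $P=B_h^*(\Phi_*+S^{-1/2}X)$ and $F=\langle P,P\rangle-1$. Then $|F|\le C$, $F$ is real and continuous on $[0,T]$, and $F(t_n)=f^n$. Its jump at $t_l+i\sigma$ has modulus at most $C\tau|\sigma||F(t_l)|$. After rescaling $D$ to $\mathbb D$, it has property (b) with $\nu_l=2\tau/T$ and a uniform $L$.

Proposition 3.1 and (5.2) give $\sum s(T-s)\le C$, summed over the zeros of $F$ in $[0,T]$. Each switch $n$ produces a zero in $[t_{n-1},t_n]$, and each zero lies in at most two such intervals. Hence $\sum t_{n-1}(T-t_n)\le C$ over the switches. Since $t_n\le2t_{n-1}$ for $n\ge2$, this proves (ii). $\square$

## 6. An application to the null controllability of the heat equation

Let $0\neq y_0\in H^2(\Omega)\cap H_0^1(\Omega)$. As in [9, Section 7], let $(\mathcal P)$ be the problem $(P)$ with $y_d=0$ and the final constraint $y(T)=0$.

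By [8], there is a constant $L_T$ such that every initial datum $y_0$ has a null control $\tilde u$ with $\|\tilde u(t)\|\le L_T\|y_0\|$ a.e. This holds for every horizon, so by duality

$$\|e^{-(T-T')A}v\|\le C(T')\int_{T'}^T\|\chi e^{-(T-t)A}v\|\,dt,\qquad v\in L^2(\Omega),\quad 0\le T'<T. \tag{6.1}$$

Condition (S) fails for $(\mathcal P)$, but the local conclusion of Corollary 3.1 remains true.

**Theorem 6.1.** *If $M>L_T\|y_0\|$, the optimal control $\bar u$ of $(\mathcal P)$ is continuous on $[0,T)$. In each compact subinterval of $(0,T)$, the set where it is saturated is a finite union of intervals and points.*

*Proof.* Let $(y^m,u^m,\varphi^m)$ be given by Lemma 2.1 for $y_d=0$ and $R=1/m$. By [9, Theorem 7.1], $u^m\to\bar u$ in $L^2(0,T;L^2(\Omega))$. Hence $y^m\to\bar y$ in $C([0,T];L^2(\Omega))$.

Let $\tilde y$ be the state of $\tilde u$. Integrate the derivative of $(\varphi^m,y^m-\tilde y)$ and use $(\varphi^m(T),y^m(T))\le0$. This gives

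$$\int_0^T(\chi\varphi^m,u^m-\tilde u)\,dt\le-\int_0^T(y^m,y^m-\tilde y)\,dt\le C .$$

Since $(p,\operatorname{Pr}p)\ge M\|p\|-M^2/4$ and $M>L_T\|y_0\|$, the integrals $\int_0^T\|\chi\varphi^m\|\,dt$ are bounded.

Write

$$\varphi^m(t)=\psi^m(t)-\int_t^Te^{-(s-t)A}y^m(s)\,ds,\qquad\psi^m(t)=e^{-(T-t)A}\varphi^m(T).$$

The integral term converges in $W(0,T)$. By (6.1), $\psi^m(T')$ is bounded for each $T'<T$. Smoothing, compactness of the semigroup and a diagonal argument give a subsequence of $\varphi^m$ that converges in $W(0,T')$ for every $T'<T$.

The limit $\varphi$ satisfies $\bar u=\operatorname{Pr}(\chi\varphi)$, so $\bar u$ is continuous on $[0,T)$. The pair $(\bar y,\varphi)$ solves (2.1) with $B=\chi$ and $y_d=0$ on each $(0,T')$. Propositions 2.1 and 3.1 now give the result. $\square$
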